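\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,booktabs}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\mathcal{F}_b}
\newcommand{\Mc}{\mathcal{M}_{\rm cov}}
\newcommand{\Mk}{\mathcal{M}_{\rm krig}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\um}{\underline{m}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{When Can Simple Kriging Be Learned from a Single Realization?
Minimax Rates in a Fixed Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Can Simple Kriging Be Learned?}
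\institute{}
\maketitle

\begin{abstract}
Spatial data often consist of one realization of a random field, measured
more and more finely over a region that does not grow. Siviero, Chautru and
Cl\'emen\c{c}on asked how well the covariance function, and the \textit{simple
Kriging} rule attached to it, can be learned nonparametrically from such data.
We answer this for every class of planar stationary Gaussian fields with
bounded spectral density whose mean-square derivatives of order $k$ are bounded
by $b_1\cdots b_k$, where $1\le b_1\le b_2\le\cdots$. From a regular grid of $n$
sites, the minimax excess risk of Kriging and the minimax squared error of
covariance estimation are both of order $(1+\sum_{k\le\sqrt n}1/b_k)^{-2}$, with
constants that do not depend on the class. One procedure attains this rate over
all classes simultaneously, and the formula extends to every level of
measurement noise. Learning is therefore possible if and only if the class is
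quasi-analytic, that is, if and only if it contains no nonzero covariance of
finite range. For the class of the Gaussian covariance model the rate is
$n^{-1/2}$. Finally, regular grids are optimal under noise, but can be far from
optimal without it. Sites derived from a holomorphic space-filling curve square
the rate for a range of classes and turn $n^{-1/2}$ into $n^{-1+o(1)}$, and no
design does better.
\end{abstract}

\section{Introduction}\label{sec:intro}

The guarantees of statistical learning rest on replication. Observations are
independent, or far enough apart to be nearly so, and empirical averages
approach expectations. In Geostatistics there is typically one realization of
the field and one bounded region. New measurements only make the sampling
denser, which is known as the \textit{in-fill} setting. It is then unclear
whether a larger sample contains any more replication.

Siviero, Chautru and Cl\'emen\c{c}on \cite{SCC} posed this as a learning problem.
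A realization of a stationary Gaussian field with unknown covariance is observed
on a grid of $n$ sites in the unit square. From it one must learn a rule that
interpolates an independent realization almost as well as simple Kriging with
the true covariance. They state an excess risk bound of order
$\sqrt{\log n/n}$ for isotropic covariances of finite range. That bound does not
hold in a fixed domain (Remark~\ref{rem:range}), for a classical reason:
distinct covariances may induce equivalent Gaussian measures on a bounded region
\cite{IR,Stein99,Zhang}; see also \cite{Lahiri}. In the other direction, it has
long been known that an analytic field is determined by its values on any open
set \cite{Belyaev,Stein99}, but this says nothing about finitely many sites. The
fixed-domain rates that we know of concern finite-dimensional parameters,
either of the spectral tail \cite{Anderes,Loh,SW} or of the Gaussian covariance
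model \cite{LL,XS}. Nonparametric guarantees let the domain grow \cite{HP,WG}.

This article determines when the problem of \cite{SCC} can be solved, and at what
rate. Suppose that the derivatives of order $k$ of the field are bounded in mean
square by $b_1\cdots b_k$, and set
\begin{equation}\label{eq:R}
R_\ell=1+\sum_{k=1}^{\ell}\frac1{b_k}.
\end{equation}
We show that an $\ell\times\ell$ grid in the unit square is worth an observation
window of side $R_\ell$: the minimax risk is of order $R_\ell^{-2}$
(Theorem~\ref{thm:main}). Measurement noise only caps the usable value of $\ell$.
For the upper bound we extrapolate the training realization to such a window,
with step lengths chosen from the data, and average there. For the lower bound we
show that the grid carries at most a constant times $R_\ell^2$ low-frequency
degrees of freedom. The sum \eqref{eq:R} is the partial sum of the
Denjoy--Carleman series, so the threshold for learning is quasi-analyticity
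(Corollary~\ref{cor}). We then treat irregular designs, which \cite{SCC} left
open. With noise they bring no gain. Without noise, $n$ well-placed sites can be
worth a grid of $n^2$ sites (Theorem~\ref{thm:design}).

Section~\ref{sec:background} sets out the problem and the smoothness classes.
The learning procedure and the results are in Section~\ref{sec:main}. They are
specialized to familiar models in Section~\ref{sec:examples}, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Theoretical Background}\label{sec:background}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of
real or complex vectors, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ for a random variable.
For $\alpha,v\in\N^2$ we set $|\alpha|=\alpha_1+\alpha_2$ and
$\binom v\alpha=\binom{v_1}{\alpha_1}\binom{v_2}{\alpha_2}$. The notation
$x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.
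Constants are universal unless stated otherwise.

\subsection{Kriging as a Learning Problem}

Let $X$ be a centered stationary Gaussian field on $\R^2$ with covariance
$c(h)=\E[X_sX_{s+h}]$. Let $S=[0,1]^2$ and fix distinct sites
$s_1,\dots,s_d\in S$. Write $\bX(\bs_d)=(X_{s_1},\dots,X_{s_d})$, let
$\Sigma(\bs_d)$ be its covariance matrix, and put $\bc_d(s)=(c(s-s_i))_{i\le d}$.
The risk of a measurable rule $f:S\times\R^d\to\R$ is
\[
L_S(f)=\int_S\E\big[(f(s,\bX(\bs_d))-X_s)^2\big]\,ds .
\]
Its minimum $L_S^*$ is attained by simple Kriging,
$f^*(s,x)=\Lambda^*(s)^\top x$ with $\Lambda^*(s)=\Sigma(\bs_d)^{-1}\bc_d(s)$.
Since $f^*$ is the conditional expectation,
\begin{equation}\label{eq:excess}
L_S(f)-L_S^*=\int_S\E\big[(f-f^*)^2(s,\bX(\bs_d))\big]\,ds .
\end{equation}

\noindent{\bf Training data.} The learner observes
$X'_{\sigma_i}+\tau\xi_i$, $1\le i\le n$. Here $X'$ is an independent copy of $X$,
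the \textit{design} $\sigma_1,\dots,\sigma_n$ consists of distinct deterministic
points of $S$, the $\xi_i$ are independent standard normal errors, and
$\tau\ge0$. The setting of \cite{SCC} is $\tau=0$ with the dyadic grid
\[
\mathcal G_J=S\cap2^{-J}\Z^2,\qquad n=(1+2^J)^2,\quad J\ge1 .
\]

\subsection{Smoothness Classes}

Fix real numbers $1\le b_1\le b_2\le\cdots$, and put $M_0=1$ and
$M_k=b_1\cdots b_k$.

\begin{assumption}\label{hyp:density}
We have $c(h)=\int_{\R^2}e^{iu\cdot h}\Phi(u)\,du$ with $0\le\Phi\le1$.
\end{assumption}

\begin{assumption}\label{hyp:smooth}
For every $k\ge0$, $\int_{\R^2}\|u\|^{2k}\Phi(u)\,du\le M_k^2$.
\end{assumption}

The class of fields satisfying both is denoted by $\Fb$. Isotropy is not
required. For Kriging we also keep the conditioning hypothesis of \cite{SCC}.

\begin{assumption}\label{hyp:cond}
The eigenvalues of $\Sigma(\bs_d)$ are at least $\um$.
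\end{assumption}

To keep this constraint from being vacuous, we always take
$0<\um\le m_0(\bs_d)$. Here $m_0(\bs_d)>0$ is the smallest eigenvalue of
$\Sigma(\bs_d)$ for the density $\frac1{64}\mathbb I\{\|u\|\le1\}$.

\begin{remark}{\sc (On the assumptions)}
The moments in Assumption~\ref{hyp:smooth} are always log-convex in $k$, so it is
natural to take $b$ nondecreasing. Assumption~\ref{hyp:density} is a weak
decorrelation condition. If $X'$ were observed everywhere, the unbiased estimator
$\bar c_r(h)=r^{-2}\int_{[1,r+1]^2}X'_xX'_{x+h}\,dx$ would satisfy, by the Wick
and Plancherel formulas,
\begin{equation}\label{eq:outfill}
\E(\bar c_r(h)-c(h))^2\le\frac2{r^2}\int c^2
=\frac{8\pi^2}{r^2}\int\Phi^2\le\frac{8\pi^2}{r^2}.
\end{equation}
\end{remark}

\noindent{\bf Minimax risks.} For a given design and noise level, define
\[
\Mc=\inf_{\widehat c}\,\sup_{X\in\Fb}\,\sup_{h\in[-1,1]^2}
\E(\widehat c(h)-c(h))^2,\qquad
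\Mk=\inf_{\widehat f}\,\sup_{X}\,\E\big[L_S(\widehat f)-L_S^*\big].
\]
The last supremum is over the fields of $\Fb$ that satisfy
Assumption~\ref{hyp:cond}. The infima are over all functions of the training
data, and the rule $\widehat f$ need not be linear.

\section{Main Results}\label{sec:main}

We first describe the extrapolation procedure. We then bound the error of the
resulting covariance estimator, show that it cannot be improved, and deduce the
minimax rate for Kriging. The effect of noise is measured by
\[
\ell_b(\varepsilon)=\sup\{\ell\in\N,\ \ell\ge1:\
\varepsilon\,\ell^{\,k+1}\le M_k\ \text{ for all }0\le k\le\ell\},
\]
with $\sup\emptyset=0$. The condition is inherited by smaller values of $\ell$,
and $\ell_b(0)=\infty$. The \textit{usable resolution} of the grid is
\[
\ell_n=\min\{\sqrt n,\ \ell_b(\tau/\sqrt n)\}.
\]

\subsection{Viewing In-fill Data as Out-fill Data}\label{subsec:proc}

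The procedure has one parameter, a power of two $\ell\le2^J$. It does not use $b$.

\medskip\noindent{\bf Block averages.} For $z\in\Z^2$, let $Y(z)$ be the average
of the measurements at the points of $2^{-J}\Z^2$ lying in
$z/\ell+[0,1/\ell)^2$. We imagine noisy measurements outside $S$ as well, so that
$Y$ is a stationary Gaussian field on $\Z^2$. It is observed on
$\{0,\dots,\ell-1\}^2$. Put $\nabla_iY(z)=\ell\,(Y(z+e_i)-Y(z))$ and
$\nabla^\alpha=\nabla_1^{\alpha_1}\nabla_2^{\alpha_2}$. Then $\nabla^\alpha Y(0)$
is observed for $|\alpha|<\ell$.

\medskip\noindent{\bf Step lengths.} Let $q=\lfloor(\ell-3)/2\rfloor$ and
$V_j=1+\max_i|\nabla_i^jY(0)|$. For $1\le k\le q$ and $r\in\{1,2,4,\dots\}$, set
\[
\widehat b_k=\max\Big\{1,\ 8\Big(\frac{V_{2k+2}}{V_{k+1}}\Big)^{1/(k+1)}\Big\},
\qquad
t_k(r)=\Big\lfloor\frac{\ell}{2e\,\widehat b_k}\Big\rfloor\,
\mathbb I\{2^k\ge r^3\,\widehat b_k^{\,2}\}.
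\]
Call $r$ \textit{reachable} if $\sum_{k\le q}t_k(r)\ge6r\ell$. Only finitely many
$r$ are reachable.

\medskip\noindent{\bf Extrapolation.} Let $r$ be reachable and
$z\in\mathcal B_r=\{0,\dots,3r\ell-1\}^2$. By any fixed convention, write
$z=v_q+\dots+v_1$ with $v_k\in\N^2$ and $|v_k|\le t_k(r)$. Start from
$y^{(q)}_\alpha=\nabla^\alpha Y(0)$ for $|\alpha|<q$. For $k=q,\dots,1$ compute
\begin{equation}\label{eq:scheme}
y^{(k-1)}_\alpha=\sum_{|\alpha'|<k-|\alpha|}\binom{v_k}{\alpha'}\,
\ell^{-|\alpha'|}\,y^{(k)}_{\alpha+\alpha'},\qquad|\alpha|<k,
\end{equation}
and output $\widehat Y_r(z)=y^{(0)}_0$. This is Newton's forward formula, applied
repeatedly. Each step gives up one order of differences and advances by at most
$1/(2e\,\widehat b_k)$ in the original units.

\subsection{Nonparametric Covariance Estimation}

For $h\in[-1,1]^2$ and reachable $r$, put
\[
\widehat c_r(h)=\frac1{(r\ell)^2}\sum_{z\in\{\ell,\dots,(r+1)\ell-1\}^2}
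\widehat Y_r(z)\,\widehat Y_r(z+\lfloor\ell h\rfloor).
\]
The estimator $\widehat c$ is $\widehat c_r$ for the largest reachable $r$, clipped
to $[-1,1]$. If no $r$ is reachable, $\widehat c=0$.

\begin{proposition}\label{prop:upper}
Let the design be $\mathcal G_J$ and let $\ell\le\ell_n$ be a power of two. For
all $X\in\Fb$ and $h\in[-1,1]^2$, we have
$\E(\widehat c(h)-c(h))^2\lesssim R_\ell^{-2}$.
\end{proposition}

The converse holds for arbitrary sites.

\begin{proposition}\label{prop:lower}
Consider any design of $n$ sites with at most $m$ distinct abscissae and at most
$m$ distinct ordinates. Let $\ell=\min\{m,\ell_b(\tau/\sqrt n)\}$. Then
\[
\Mc\gtrsim\max\{R_\ell^{-2},\,n^{-1}\},\qquad
\Mk\ge C_d^{-1}\max\{R_\ell^{-2},\,n^{-1}\},
\]
where $C_d$ depends on $d$ only. Both bounds remain true when the class is
restricted to isotropic fields.
\end{proposition}

\subsection{Minimax Excess Risk in Simple Kriging}\label{subsec:krig}

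\noindent{\bf Plug-in rule.} Symmetrize the matrix $(\widehat c(s_i-s_j))_{i,j}$
and raise to $\um$ any eigenvalue below $\um$. Call the result $\widehat\Sigma$.
Set $\widehat\bc_d(s)=(\widehat c(s-s_i))_{i\le d}$,
$\widehat\Lambda(s)=\widehat\Sigma^{-1}\widehat\bc_d(s)$ and
$\widehat f(s,x)=\widehat\Lambda(s)^\top x$.

\begin{theorem}\label{thm:main}
Let the design be $\mathcal G_J$. For every sequence $b$, every $J\ge1$ and every
$\tau\ge0$,
\[
\Mc\ \asymp\ \Mk\ \asymp\ \Big(1+\sum_{k=1}^{\ell_n}\frac1{b_k}\Big)^{-2}.
\]
The constants are universal for $\Mc$, and depend only on $d$ and $\um$ for
$\Mk$. The same holds over isotropic fields. When $\tau=0$, the procedures
$\widehat c$ and $\widehat f$ with $\ell=2^J$ attain these rates for all $b$
simultaneously.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\tau\ge0$.
\begin{enumerate}
\item[(i)] Suppose that $\sum_k1/b_k=\infty$. Let $\ell$ be the largest power of two
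not exceeding $\sqrt{\log n}$, a choice that involves neither $b$ nor $\tau$. On
the grids $\mathcal G_J$, the mean squared error of $\widehat c$ and the expected
excess risk of $\widehat f$ tend to zero uniformly over the class.
\item[(ii)] Suppose that $\sum_k1/b_k<\infty$. Then the class contains two isotropic
fields such that, whatever the sequence of designs, no covariance estimator and
no learned rule is consistent under both.
\end{enumerate}
Case (ii) occurs if and only if $\Fb$ contains a nonzero field whose covariance
has compact support.
\end{corollary}

A class that bounds only finitely many derivatives contains some $\Fb$ with
$\sum_k1/b_k<\infty$, and so falls under (ii).

\begin{remark}\label{rem:range}{\sc (Finite range)}
In a growing domain, a finite range of dependence makes learning easy. In a fixed
domain it marks the classes that cannot be learned. Appendix~\ref{app:range}
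gives two fields that satisfy all the assumptions of \cite[Theorem~1]{SCC} and
for which no procedure is consistent. The proof of that theorem bounds the
largest eigenvalue of the covariance matrix of the training sample by a constant.
This is valid on the lattice $\Z^2$, but on $\mathcal G_J$ the eigenvalue is of
order $n$.
\end{remark}

\subsection{Irregular Designs}

Let $\Mc^*$ and $\Mk^*$ be the infima of $\Mc$ and $\Mk$ over all designs of $n$
sites in $S$.

\begin{theorem}\label{thm:design}
The following statements hold for $\Mc^*$. They also hold for $\Mk^*$, with
constants depending in addition on $d$ and $\um$.
\begin{enumerate}
\item[(i)] Let $n=(1+2^J)^2$ and $\tau\ge b_1/\sqrt n$. Then
$\Mc^*\asymp R_{\ell_n}^{-2}$, so the regular grid is rate-optimal.
\item[(ii)] Let $\tau=0$ and $b_k=Ak^a$ with $A\ge1$ and $0\le a<1$, so that the rate
on the grid is $n^{-(1-a)}$. Then, with constants depending on $A$ and $a$,
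\[
\Mc^*\asymp n^{-2(1-a)}\quad\text{if }a>\tfrac12,\qquad
\Mc^*=n^{-1+o(1)}\quad\text{if }a\le\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The design in (ii) consists of small clusters placed along a tiny closed curve.
These sites reveal the Taylor coefficients of the field along a holomorphic disc
in $\CC^2$. The disc is built so that its boundary passes through every point of
a large real square. Extrapolation in two variables is thereby reduced to
extrapolation in one, where $n$ measurements give of order $n$ derivatives
instead of $\sqrt n$.

\section{Illustrative Examples}\label{sec:examples}

Table~\ref{tab} lists the rates for $b_k=Ak^a$. Each model shown belongs to the
corresponding class for suitable $A$, after multiplication by a constant. For
example, the Gaussian model $c(h)=\exp(-\|h\|^2/\theta^2)$ has
$\int\|u\|^{2k}\Phi=(2/\theta)^{2k}k!$, which corresponds to $a=1/2$. The entries
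follow from $R_\ell\asymp\ell^{1-a}$ for $a<1$ and $R_\ell\asymp\log\ell$ for
$a=1$. For fixed $\tau>0$, Stirling's formula gives
$\ell_n\asymp\log n/\log\log n$ when $a<1$ and $\ell_n\asymp\log n$ when $a=1$.

\begin{table}[h]
\centering
\caption{Order of the minimax excess risk of simple Kriging for $b_k=Ak^a$.}
\label{tab}
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lllll}
\toprule
$a$ & Typical member & Grid & Best design & Grid or best design\\
 & & $\tau=0$ & $\tau=0$ & fixed $\tau>0$\\
\midrule
$0$ & band-limited & $n^{-1}$ & $n^{-1}$ & $(\log\log n/\log n)^2$\\
$1/2$ & Gaussian model & $n^{-1/2}$ & $n^{-1+o(1)}$ & $\log\log n/\log n$\\
$(1/2,1)$ & $\Phi(u)=e^{-\|u\|^{1/a}}$ & $n^{-(1-a)}$ & $n^{-2(1-a)}$ &
$(\log\log n/\log n)^{2(1-a)}$\\
$1$ & $c(h)=(1+\|h\|^2)^{-3/2}$ & $(\log n)^{-2}$ & $(\log n)^{-2}$ &
$(\log\log n)^{-2}$\\
$>1$ & some finite-range models & $1$ & $1$ & $1$\\
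\bottomrule
\end{tabular}
\end{table}

The exponent $1/2$ put forward in \cite{SCC} is thus the correct one for the class
of the Gaussian model, which the finite range assumption excludes. Noise does not
change which classes can be learned, but it changes the rates greatly. The
polynomial rates in the table require essentially exact measurements.

\section{Conclusion}\label{sec:concl}

A single realization on a bounded region provides as much replication as the
area over which it can be extrapolated. On a regular grid this area is
$R_{\ell_n}^2$. It replaces the sample size in the risk of simple Kriging, for
every smoothness class and noise level, and it is unbounded exactly for
quasi-analytic classes. With exact data, an irregular design can enlarge it by a
power of $n$.

\newpage
\appendix

\noindent The Appendix has three parts:
\begin{itemize}
\item Appendix A recalls some classical facts and proves three deterministic lemmas;
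\item Appendix B proves the results of Section~\ref{sec:main};
\item Appendix C discusses finite range, related frameworks and open questions.
\end{itemize}

\section{Auxiliary Results}

\subsection{Classical Facts}

\begin{enumerate}
\item[(F1)] \textit{Carleman's inequality} \cite[\S1.3]{Hormander}. For positive
$x_1,\dots,x_\ell$,
$\sum_{k\le\ell}(x_1\cdots x_k)^{1/k}\le e\sum_{k\le\ell}x_k$.
\item[(F2)] \textit{Denjoy--Carleman theorem} \cite[\S1.3]{Hormander}. Suppose that
$\sum_k1/b_k=\infty$ and that $f\in C^\infty(\R)$ satisfies $|f^{(k)}|\le M_k$ for
all $k$. If $f$ vanishes on an interval, then $f=0$.
\item[(F3)] \textit{Tur\'an--Nazarov inequality} \cite{Nazarov}. Let
$P(v)=\sum_{j\le m}\lambda_je^{ix_jv}$ with real $x_j$. For every interval $I$ and
every $E\subset I$ of measure $|E|>0$,
$\sup_I|P|\le(C_0|I|/|E|)^{m-1}\sup_E|P|$, where $C_0\ge1$ is universal.
\item[(F4)] \textit{Dominated ergodic theorem} \cite{Wiener}. If
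$(W_j)_{j\in\Z^2}$ is stationary, then
$\|\sup_{r\ge1}r^{-2}|\sum_{j\in\{1,\dots,r\}^2}W_j|\,\|_2\lesssim\|W_0\|_2$.
\item[(F5)] \textit{Two-point method} \cite[Chapter~2]{Tsybakov}. Suppose that two
laws have Kullback--Leibler divergence at most $K$ and that their parameters are
at distance $\Delta$. Then, under one of them, any estimator errs by at least
$\Delta/2$ with probability at least $e^{-K}/4$.
\end{enumerate}

\subsection{Error of the Extrapolation Scheme}

The next lemma transposes Bang's inequality \cite{Bang}, in the form of
\cite[Lemma~2.1]{NSV}, to finite differences in two variables.

\begin{lemma}\label{lem:bang}
Let $N_0,\dots,N_q>0$ with $N_k/N_{k-1}$ nondecreasing, and let $1\le L\le q$. Let
$z=v_q+\dots+v_1$ with $v_k\in\N^2$, where $|v_k|\le\ell N_{k-1}/(eN_k)$ for all
$k$ and $v_k=0$ for $k<L$. Suppose that $|\nabla^\alpha Y|\le N_{|\alpha|}$ on the
lattice rectangle with corners $0$ and $z$, for all $|\alpha|\le q$. Then the
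output of \eqref{eq:scheme} satisfies $|y_0^{(0)}-Y(z)|\le e^{1-L}N_0$.
\end{lemma}

\begin{proof}
The shift by $v\in\N^2$ is a product $\prod_{s=1}^{|v|}(1+D_s)$, where each $D_s$ is
$\nabla_1/\ell$ or $\nabla_2/\ell$. Write $D_I=\prod_{s\in I}D_s$. For $p\ge1$,
grouping the subsets of size at least $p$ by their first $p$ elements gives
\begin{equation}\label{eq:newton}
\prod_s(1+D_s)=\sum_{|I|<p}D_I+\sum_{|I|=p}D_I\prod_{s>\max I}(1+D_s).
\end{equation}
The first sum equals
$\sum_{|\alpha'|<p}\binom v{\alpha'}\ell^{-|\alpha'|}\nabla^{\alpha'}$. Each term of
the second is $\ell^{-p}$ times a shifted difference of order $p$. There are at
most $|v|^j/j!$ subsets of size $j$.

Let $z_k=v_q+\dots+v_{k+1}$. We claim that
$|y^{(k)}_\alpha-\nabla^\alpha Y(z_k)|\le e^{|\alpha|-k}N_{|\alpha|}$ whenever
$y_\alpha^{(k)}$ is defined. The left side is zero for $k=q$. Assume the claim for
$k$ and let $|\alpha|<k$. Apply \eqref{eq:newton} to $\nabla^\alpha Y$ at $z_k$, with
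$v=v_k$ and $p=k-|\alpha|$. This gives
\[
|y^{(k-1)}_\alpha-\nabla^\alpha Y(z_{k-1})|
\le\sum_{j=0}^p\frac{(|v_k|/\ell)^j}{j!}\,e^{|\alpha|+j-k}N_{|\alpha|+j}
\le e^{|\alpha|-k}N_{|\alpha|}\sum_{j=0}^p\frac1{j!},
\]
where the term $j=p$ bounds the remainder and we used
$N_{|\alpha|+j}\le N_{|\alpha|}(N_k/N_{k-1})^j$. This is the claim for $k-1$.
Finally, $z_{L-1}=z$ and $y_0^{(0)}=y_0^{(L-1)}$. \qed
\end{proof}

\subsection{A Pointwise Bound for Exponential Sums}

Let $T(x)=\sup_{k\ge0}x^k/M_k=\prod_{k\ge1}\max\{1,x/b_k\}\in[1,\infty]$ for
$x\ge0$, and put
\[
\Phi_0(u)=\tfrac14(1+\|u\|)^{-4}\,T(\|u\|)^{-2}.
\]
We have $x^k/T(x)\le M_k$ and $\int(1+\|u\|)^{-4}du=\pi/3$. Hence every spectral
density below $2\Phi_0$ defines a field of $\Fb$. Also $T=1$ on $[0,1]$, so
$\Phi_0\ge1/64$ on the unit disc.

\begin{lemma}\label{lem:chr}
Let the design and $\ell$ be as in Proposition~\ref{prop:lower}. For
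$\lambda\in\CC^n$, put $P(u)=\sum_j\lambda_je^{iu\cdot\sigma_j}$. Then
\[
|P(u)|^2\lesssim R_\ell^2\Big(\int|P|^2\Phi_0+\tau^2\|\lambda\|^2\Big)
\qquad\text{for }\|u\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: one variable.} Let $w(v)=(1+|v|)^{-4}T(4|v|)^{-2}$ and
$\|P\|_w^2=\int_\R|P|^2w$. We show that
\begin{equation}\label{eq:1d}
|P(0)|^2\lesssim R_m\|P\|_w^2
\end{equation}
for $P(v)=\sum_{j\le m}\lambda_je^{ix_jv}$ with $x_j\in[0,1]$. Put $\kappa=8C_0$,
$H=3+\kappa\sum_{k\le m}1/b_k\lesssim R_m$ and $\sinc v=(\sin v)/v$. We use the
classical cutoff of \cite[\S1.3]{Hormander}:
\begin{equation}\label{eq:K}
K(v)=\frac{\sin(Hv)}{\pi v}\,(\sinc v)^2\prod_{k\le m}\sinc(\kappa v/b_k).
\end{equation}
The function $x\mapsto\int K(v)e^{ixv}dv$ is the convolution of the indicator of
$[-H,H]$ with a probability density supported in $[1-H,H-1]$. It equals $1$ on
$[-1,1]$, so $P(0)=\int PK$. We split this integral at $\rho=b_m/4\ge1/4$.

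For $|v|\le\rho$, only the first $m$ factors of $T(4|v|)$ can differ from $1$. The
product in \eqref{eq:K} is therefore at most $1/T(4|v|)$ in modulus. Since
$(\sinc v)^2\le4(1+|v|)^{-2}$, we get $K^2/w\le16\sin^2(Hv)/(\pi v)^2$ there. By
Cauchy--Schwarz, $|\int_{-\rho}^\rho PK|^2\le(16H/\pi)\|P\|_w^2$.

By Markov's inequality, $|P|^2\le\|P\|_w^2/(\rho\,w(\rho))$ on a subset of
$[-\rho,\rho]$ of measure at least $\rho$. Moreover $T(4\rho)=b_m^m/M_m$. For
$|v|\ge\rho$, fact (F3) on $[-|v|,|v|]$ and the definition of $K$ give
\[
|P(v)|\le\Big(\frac{\kappa|v|}{b_m}\Big)^m\frac{(1+\rho)^2}{\sqrt\rho}\,
\frac{b_m^m}{M_m}\,\|P\|_w,\qquad
|K(v)|\le\frac{M_m}{|v|^3(\kappa|v|)^m}.
\]
Hence $\int_{|v|>\rho}|PK|\le(1+\rho)^2\rho^{-5/2}\|P\|_w\lesssim\|P\|_w$. This
proves \eqref{eq:1d}.

\smallskip\textit{Step 2: two variables.} Apply \eqref{eq:1d} to $P(u+\cdot)$ in
each variable in turn:
\[
|P(u)|^2\lesssim R_m^2\int_{\R^2}|P(u+v)|^2\,w(v_1)w(v_2)\,dv .
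\]
For $\|u\|\le1/2$ we have $\|u+v\|\le\max\{1,4\|v\|_\infty\}$, and so
\begin{equation}\label{eq:ww}
w(v_1)w(v_2)\le w(\|v\|_\infty)\lesssim\Phi_0(u+v).
\end{equation}
Thus $|P(u)|^2\lesssim R_m^2\int|P|^2\Phi_0$, which is the lemma when $\ell=m$.

\smallskip\textit{Step 3: noise.} Let $\varepsilon=\tau/\sqrt n$ and suppose that
$\ell=\ell_b(\varepsilon)$. Put $p=\ell+1$, so that $M_k<\varepsilon p^{k+1}$ for
some $k\le p$. Let $m'=\lceil8\max\{p,b_p\}\rceil$. Then
\begin{equation}\label{eq:small}
M_p(2/m')^p\le4^{-p}M_k/p^k\le\varepsilon,\qquad
R_{m'+1}\le R_p+\frac{m'+1}{b_p}\lesssim R_p\le2R_\ell ,
\end{equation}
where we used $M_p\le M_kb_p^{p-k}$ and $p/b_p\le R_p$.

Given $x\in[0,1]$, order the nodes $0,1/m',\dots,1$ by their distance to $x$. The
first $j$ nodes are consecutive, and the product of their distances to $x$ is at
most $j!/m'^j$. Interpolate $t\mapsto e^{ivt}$ at the first $p$ nodes and evaluate
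at $x$. The error is at most $(|v|/m')^p$. By Newton's formula, the interpolated
value has modulus at most $\sum_{j<p}2^j=2^p-1$. Do this in both coordinates for
each site. We obtain an exponential sum $\widetilde P$ whose sites lie on an
$(m'+1)\times(m'+1)$ grid of $S$, with
\[
|P(u)-\widetilde P(u)|\le\sqrt n\,\|\lambda\|\,(2\|u\|/m')^p
\qquad(u\in\R^2).
\]
By \eqref{eq:small}, this difference is at most $\tau\|\lambda\|$, both on the unit
disc and in the norm of $L^2(\Phi_0)$. Step 2 applied to $\widetilde P$ completes
the proof. \qed
\end{proof}

\subsection{A Holomorphic Peano Curve}

The following construction combines lacunary series, as in \cite{SZ}, with the
digit-by-digit method of \cite{Schoenberg}. The new requirement is that the
square to be filled be real.

\begin{lemma}\label{lem:peano}
For every $\beta\in(0,1/2)$ there is a $\beta$-H\"older map $\gamma$ from the closed
unit disc to $\CC^2$, holomorphic inside, such that $\gamma(0)=0$ and the image of
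the unit circle contains $[-1,1]^2\subset\R^2$.
\end{lemma}

\begin{proof}
With principal square roots, let
\[
\varphi(z)=\frac{\sqrt{1+z}}{\sqrt{1+z}+e^{i\pi/4}\sqrt{1-z}} .
\]
The argument of $\sqrt{1-z}/\sqrt{1+z}$ lies in $[-\pi/4,\pi/4]$, so the denominator
does not vanish on the closed disc. Thus $\varphi$ is $\frac12$-H\"older there and
holomorphic inside. Moreover $\varphi(0)\notin\R$, and
$\varphi(e^{i\theta})=1/(1+\sqrt{\tan(\theta/2)})$ is real, smooth and strictly
decreasing for $0<\theta<\pi$.

Choose an integer $Q\ge2$ so large that $B=40Q^2$ satisfies $B^\beta<Q$. To the
$(2Q+1)^2$ points $v\in[-1,1]^2\cap Q^{-1}\Z^2$, assign distinct odd positive
integers $j_v<18Q^2$. The intervals $I_v=\frac{2\pi}B[j_v,j_v+1]$ are disjoint and
lie in $(0,\pi)$. There is a pair $\Pi$ of real polynomials vanishing at
$\varphi(0)$ such that $W(\theta)=\Pi(\varphi(e^{i\theta}))$ satisfies
\[
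\|W-v\|_\infty\le\frac1{4Q},\qquad\|W'\|_\infty\le1\qquad\text{on each }I_v .
\]
Indeed, it suffices to approximate $t\mapsto v/|t-\varphi(0)|^2$ in $C^1$ by real
polynomials on the disjoint intervals $\varphi(e^{iI_v})$, and to multiply by
$(t-\varphi(0))(t-\overline{\varphi(0)})$. Set
\[
\gamma(z)=\sum_{k\ge0}Q^{-k}\,\Pi\big(\varphi(z^{B^k})\big).
\]
The $k$th term has $\beta$-H\"older norm $O((B^\beta/Q)^k)$ and vanishes at $0$. So
$\gamma$ has the required regularity.

Fix $x\in[-1,1]^2$ and let $\gamma_k(\theta)=\sum_{j<k}Q^{-j}W(B^j\theta)$. We choose
the base-$B$ digits of $\theta/2\pi$ among the $j_v$. Let $\Theta_k$ be the closed
interval determined by the first $k$ digits; $\gamma_k$ is real on it. We maintain
$\|x-\gamma_k\|_\infty\le Q^{-k}$ on $\Theta_k$, which holds for $k=0$. The
oscillation of $\gamma_k$ on $\Theta_k$ is at most
$2\pi B^{-k}\sum_{j<k}(B/Q)^j\le Q^{-k-1}/4$. Take any $\theta_0\in\Theta_k$, choose
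$v$ within $1/(2Q)$ of $Q^k(x-\gamma_k(\theta_0))$, and let the next digit be $j_v$.
On $\Theta_{k+1}$ we then have
$\|x-\gamma_{k+1}\|_\infty\le(\frac14+\frac12+\frac14)Q^{-k-1}$. The point $\theta$
common to all $\Theta_k$ satisfies $\gamma(e^{i\theta})=x$. \qed
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\varepsilon=\tau/\sqrt n$, so that $\varepsilon\ell^{k+1}\le M_k$ for
$k\le\ell$. The noise in $Y(z)$ has standard deviation
$\tau\ell2^{-J}\le2\varepsilon\ell$. Since $|\widehat c-c|\le2$, we may assume that
$R_\ell$ exceeds a large universal constant.

\smallskip\noindent\textbf{Smoothness of the lattice field.} Let $\mu$ be the
spectral measure of $Y$. Put
\[
\varrho(\theta)=\max\{1,\ell|e^{i\theta_1}-1|,\ell|e^{i\theta_2}-1|\},\quad
\widetilde M_k=\Big(1+\int\varrho^{2k}d\mu\Big)^{1/2},\quad
\widetilde b_k=\frac{\widetilde M_k}{\widetilde M_{k-1}} .
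\]
Then $\widetilde b_k\ge1$, and $\widetilde b_k$ is nondecreasing by Cauchy--Schwarz.
We have $\|\nabla^\alpha Y(z)\|_2\le\widetilde M_{|\alpha|}$ and
$1\le\widetilde M_0^2\le6$. With $D_k=\max_i\|\nabla_i^kY(0)\|_2$, we also have
$\widetilde M_k^2\le6+2D_k^2$. For $k\le\ell$,
$D_k\le M_k+2\varepsilon\ell(2\ell)^k\le3\cdot2^kM_k$, so
$\widetilde M_k\le5\cdot2^kM_k$. It follows that
$(\widetilde b_1\cdots\widetilde b_k)^{1/k}\le10b_k$, and (F1) yields
\begin{equation}\label{eq:carl}
\sum_{k\le\ell}1/\widetilde b_k\ge(R_\ell-1)/(10e).
\end{equation}

\noindent\textbf{Good events.} For $r\in\{1,2,4,\dots\}$, let $\mathcal E_r$ be the
event that
\begin{enumerate}
\item[(a)] $2^{-j}\le V_j/\widetilde M_j\le2^j$ for all $j<\ell$ with $2^j\ge r^3$;
\item[(b)] $\max_{\mathcal B_r}|\nabla^\alpha Y|\le N_{|\alpha|}$ for all $\alpha$,
where $N_k=r^22^k\widetilde M_{k+2}$.
\end{enumerate}
Since $\E V_j\le3\widetilde M_j$, the upper bound in (a) fails with probability at
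most $3\cdot2^{-j}$. So does the lower bound, because
$\widetilde M_j\le3\max\{1,D_j\}$ and $V_j$ is at least $1$ plus the modulus of a
centered normal variable with standard deviation $D_j$.

For (b), the maximum of a sequence $|g|$ over $\ell$ consecutive integers is at most
the average of $|g|+|\nabla g|$ over them. Apply this in both variables. The maximum
of $|\nabla^\alpha Y|$ over an $\ell\times\ell$ block then has $L^2$ norm at most
$4\widetilde M_{|\alpha|+2}$. The set $\mathcal B_r$ consists of $9r^2$ blocks, and
there are $k+1$ multi-indices of order $k$. Altogether,
\[
\PP(\mathcal E_r^c)\le\frac{12}{r^3}+\sum_{k\ge0}\frac{144(k+1)}{r^2\,4^k}
\lesssim r^{-2}.
\]
The number $(\widetilde M_{2k+2}/\widetilde M_{k+1})^{1/(k+1)}$ lies between
$\widetilde b_{k+2}$ and $\widetilde b_{2k+2}$. Hence, on $\mathcal E_r$,
\begin{equation}\label{eq:bhat}
\widetilde b_{k+2}\le\widehat b_k\le64\,\widetilde b_{2k+2}
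\qquad\text{whenever }2^k\ge r^3 .
\end{equation}

\noindent\textbf{Extrapolation is accurate.} Suppose that $\mathcal E_r$ holds and
$r$ is reachable. If $t_k(r)>0$, then
$N_k/N_{k-1}=2\widetilde b_{k+2}\le2\widehat b_k$, so
$t_k(r)\le\ell N_{k-1}/(eN_k)$. Let $L$ be the smallest such $k$. Then
$N_0=r^2\widetilde M_0\widetilde b_1\widetilde b_2\le3r^2\widehat b_L^{\,2}
\le3\cdot2^L/r$. Lemma~\ref{lem:bang} gives
\begin{equation}\label{eq:acc}
\max_{\mathcal B_r}|\widehat Y_r-Y|\le9/r .
\end{equation}

\noindent\textbf{A radius of order $R_\ell$ is reachable.} An index $k$ with
$r^3\le2^k<r^3\widehat b_k^{\,2}$ has $1/\widehat b_k<(r^3/2^k)^{1/2}$, and these
numbers sum to at most $4$. Rounding costs at most $q\le\ell$ in $\sum_kt_k(r)$. So
on $\mathcal E_r$, by \eqref{eq:bhat},
\[
\frac1\ell\sum_{k\le q}t_k(r)\ge
\frac1{128e}\Big(\sum_{k\le q}\frac1{\widetilde b_{2k+2}}-3\log_2r\Big)-2 .
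\]
By monotonicity,
$\sum_{k\le q}1/\widetilde b_{2k+2}\ge\frac12\sum_{j\le\ell}1/\widetilde b_j-2$. In
view of \eqref{eq:carl}, there is a deterministic power of two $r_0\asymp R_\ell$
that is reachable on $\mathcal E_{r_0}$.

\smallskip\noindent\textbf{Conclusion.} Let $\widetilde c_r$ be defined as
$\widehat c_r$, with $Y$ in place of $\widehat Y_r$. Then
$\widetilde c_r(h)-\bar c_r(h)$ is the average over $j\in\{1,\dots,r\}^2$ of the
stationary array
\[
W_j=\int_{j+[0,1)^2}\big(Y(\lfloor\ell x\rfloor)\,
Y(\lfloor\ell x\rfloor+\lfloor\ell h\rfloor)-X'_xX'_{x+h}\big)\,dx .
\]
We have $\|X'_x-X'_y\|_2\le b_1\|x-y\|$ and $\varepsilon\ell\le b_1/\ell$. Since the
$L^4$ and $L^2$ norms of Gaussian variables are proportional,
$\|W_0\|_2\lesssim b_1/\ell\le1/(R_\ell-1)$. By (F4),
$\E\sup_r(\widetilde c_r(h)-\bar c_r(h))^2\lesssim R_\ell^{-2}$.

By \eqref{eq:acc} and $\|Y(z)\|_2\lesssim1$, the variable
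$(\widehat c_r(h)-\widetilde c_r(h))\,\mathbb I\{\mathcal E_r,\ r\text{ reachable}\}$
has $L^2$ norm $\lesssim1/r$. By \eqref{eq:outfill}, so does $\bar c_r(h)-c(h)$. On
$\bigcap_{r\ge r_0}\mathcal E_r$, the largest reachable radius is at least $r_0$.
Summing over the powers of two $r\ge r_0$ gives
\[
\E(\widehat c(h)-c(h))^2\lesssim R_\ell^{-2}
+\sum_{r\ge r_0}\big(\PP(\mathcal E_r^c)+r^{-2}\big)\lesssim R_\ell^{-2}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

For $1\le j\le d+1$, let $\Psi_j=\frac1{64}\mathbb I\{\|u\|\le1/(2j)\}\le\Phi_0$,
and let $g_j$ be the corresponding covariance. Fix one pair $(\Psi,g)$ among these.
We compare the isotropic densities $\Phi_0$ and $\Phi_1=\Phi_0+\eta\Psi$, where
$0<\eta\le1$. Both satisfy Assumptions~\ref{hyp:density}--\ref{hyp:cond}.

\smallskip\noindent\textbf{The two laws are close.} Let $\Gamma$ and
$\Gamma+\eta G$ be the two covariance matrices of the training data. Since
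$\Psi\le\Phi_0$, the eigenvalues $\omega_i$ of $\Gamma^{-1}G$ lie in $[0,1]$. Put
$\mathbf e(u)=(e^{iu\cdot\sigma_j})_{j\le n}$. In the notation of
Lemma~\ref{lem:chr}, $\lambda^*\Gamma\lambda=\int|P|^2\Phi_0+\tau^2\|\lambda\|^2$.
That lemma therefore gives
\[
\mathbf e(u)^*\Gamma^{-1}\mathbf e(u)
=\sup_{\lambda\ne0}\frac{|P(u)|^2}{\lambda^*\Gamma\lambda}\lesssim R_\ell^2
\qquad\text{for }\|u\|\le\tfrac12 .
\]
Hence $\sum_i\omega_i=\int\mathbf e(u)^*\Gamma^{-1}\mathbf e(u)\Psi(u)\,du
\lesssim R_\ell^2$. Also $\sum_i\omega_i\le n$. The Kullback--Leibler divergence of
the second law from the first is
\begin{equation}\label{eq:KL}
\frac12\sum_i\big(\eta\omega_i-\log(1+\eta\omega_i)\big)
\le\frac{\eta^2}4\sum_i\omega_i .
\end{equation}
It is $\lesssim1$ for $\eta^2=\max\{R_\ell^{-2},n^{-1}\}$. The two variances differ
by $\eta g(0)$. Taking $g=g_1$, the bound on $\Mc$ follows from (F5).

\smallskip\noindent\textbf{The two Kriging rules are far apart.} Let $\Sigma_i$,
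$\Lambda_i$ and $f_i$ be the covariance matrix of $\bX(\bs_d)$, the Kriging weights
and the Kriging rule under $\Phi_i$. Let $\mathcal V\subset L^2(S)$ be spanned by the
$d$ coordinates of $\Lambda_0$.

The $d+1$ functions $g_j(\cdot-s_1)$ are analytic and have linearly independent
Fourier transforms, so they are linearly independent on $S$. By compactness, the
smallest eigenvalue of their Gram matrix is bounded below uniformly in $s_1\in S$.
Some combination of them with a unit coefficient vector is orthogonal to
$\mathcal V$. Hence one of them is at distance at least $\delta_d>0$ from
$\mathcal V$, where $\delta_d$ depends only on $d$. Choose this one as $g$.

Since $\Sigma_0\Lambda_0(s)$ is the covariance vector under $\Phi_0$, the first
coordinate of $\Sigma_1(\Lambda_1-\Lambda_0)(s)$ equals
\[
\eta\Big(g(s-s_1)-\sum_{i\le d}g(s_i-s_1)\Lambda_{0,i}(s)\Big).
\]
Its norm in $L^2(S)$ is at least $\eta\delta_d$. For $x\in\R^d$, Cauchy--Schwarz gives
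$(\Sigma_1x)_1^2\le x^\top\Sigma_1x\le2x^\top\Sigma_0x$. Thus $f_0$ and $f_1$ are at
distance at least $\eta\delta_d/\sqrt2$ in $L^2(ds\otimes\mathcal N(0,\Sigma_0))$.

Finally, $\Sigma_0\preceq\Sigma_1\preceq2\Sigma_0$, so the density of
$\mathcal N(0,\Sigma_1)$ is at least $2^{-d/2}$ times that of
$\mathcal N(0,\Sigma_0)$. By \eqref{eq:excess}, the excess risk of any rule under
$\Phi_i$ is at least $2^{-d/2}$ times its squared distance to $f_i$ in this space.
The bound on $\Mk$ follows from (F5). \qed

\subsection{Proof of Theorem \ref{thm:main}}

The lower bounds are Proposition~\ref{prop:lower} with $m=\sqrt n$. For the upper
bound on $\Mc$, use $\widehat c=0$ if $\ell_n=0$. Otherwise apply
Proposition~\ref{prop:upper} with the largest power of two $\ell\le\ell_n$, and note
that $R_{\ell_n}\le R_{2\ell}\le2R_\ell$. When $\tau=0$, this choice is $\ell=2^J$ for
every $b$.

For Kriging, write $\Sigma=\Sigma(\bs_d)$. The two operations defining
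$\widehat\Sigma$ are projections, in the Frobenius norm, onto convex sets containing
$\Sigma$. They do not increase the error in that norm. We have
\[
\widehat\Lambda-\Lambda^*=\widehat\Sigma^{-1}
\big[(\widehat\bc_d-\bc_d)-(\widehat\Sigma-\Sigma)\Lambda^*\big],
\qquad\um\|\Lambda^*\|^2\le\Lambda^{*\top}\Sigma\Lambda^*\le1 .
\]
The eigenvalues of $\Sigma$ are at most $d$, and $\um\le1$. So \eqref{eq:excess} gives,
for the plug-in rule built from any covariance estimator,
\begin{equation}\label{eq:plug}
\E\big[L_S(\widehat f)-L_S^*\big]\le4(d/\um)^3
\sup_{h\in[-1,1]^2}\E(\widehat c(h)-c(h))^2 .
\end{equation}
\qed

\subsection{Proof of Corollary \ref{cor}}

For $\ell\le\sqrt{\log n}$ and large $n$, we have
$\tau n^{-1/2}\ell^{\ell+1}\le1\le M_k$, so $\ell\le\ell_n$. Assertion (i) follows from
Proposition~\ref{prop:upper} and \eqref{eq:plug}. For (ii), take
$\eta=1/\sup_\ell R_\ell$ in Appendix~\ref{app:lower}. The two fields then do not
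depend on the design, and \eqref{eq:KL} is bounded. Apply (F5).

If $\sum_k1/b_k<\infty$, define $K$ by \eqref{eq:K} with $m=\infty$. Its Fourier
transform has compact support, and $K^2\lesssim H^2w$ on $\R$. By \eqref{eq:ww}, a small
multiple of $K(u_1)^2K(u_2)^2$ lies below $\Phi_0$. It is the spectral density of a
nonzero field of finite range in $\Fb$. Conversely, the directional derivatives of
order $k$ of a covariance in the class are bounded by $\int\|u\|^k\Phi\le M_k$. If
$\sum_k1/b_k=\infty$ and $c$ has compact support, (F2) applied on lines gives $c=0$.
\qed

\subsection{Proof of Theorem \ref{thm:design}}

\textbf{Proof of Assertion \textit{(i)}.} The constraint $k=1$ in the definition of
$\ell_b$ gives $\ell_b(\tau/\sqrt n)^2\le b_1\sqrt n/\tau\le n$. So
$\ell_n=\ell_b(\tau/\sqrt n)$. Proposition~\ref{prop:lower} gives the lower bound for
every design, and Theorem~\ref{thm:main} gives the upper bound.

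\medskip\noindent\textbf{Proof of Assertion \textit{(ii)}.} Constants may now depend on
$A$ and $a$. The lower bounds are Proposition~\ref{prop:lower} with $m=n$. The classes
increase with $a$, so it suffices to prove the upper bound for $a>1/2$. Put
$\nu=1/(1-a)>2$.

We show the following for large $r$. There is a design of $\lesssim r^\nu$ sites,
arbitrarily close to the origin, and there are linear functions $\widehat X_x$ of the
observations such that, uniformly over $\Fb$,
\begin{equation}\label{eq:goal}
\|\widehat X_x-X'_x\|_2\lesssim1/r\qquad\text{for all }x\in[0,r]^2 .
\end{equation}
This is enough. By stationarity the design can be translated into $S$. By
\eqref{eq:goal}, \eqref{eq:outfill} and Gaussianity, the average of
$\widehat X_x\widehat X_{x+h}$ over $x\in[1,r-1]^2$ estimates $c(h)$ with mean squared
error $\lesssim r^{-2}$. It remains to take $r\asymp n^{1/\nu}$ and apply
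\eqref{eq:plug}.

\smallskip\noindent\textbf{Complex extension.} For $t\ge0$,
\[
\mathcal A(t):=\sum_k\frac{M_kt^k}{k!}
=\sum_k2^{-k}\Big(\frac{(2At)^{\nu k}}{k!}\Big)^{1/\nu}
\le2\exp\big((2At)^\nu/\nu\big).
\]
The norm of $e^{t\|u\|}$ in $L^2(\Phi)$ is at most $\mathcal A(t)$. So the spectral
representation extends $X'$ to an entire function on $\CC^2$ with values in
$L^2(\PP)$. For an integer $p\ge1$ and $y\in\CC^2$ with $\|y\|\le1$, let
$X^y_\zeta=\sum_{|\alpha|<p}\partial^\alpha X'_\zeta\,y^\alpha/\alpha!$. Bounding the
spectral multipliers gives
\begin{equation}\label{eq:taylor}
\|X^y_\zeta\|_2\le\mathcal A(1+\|\Imag\zeta\|),\qquad
\|X^y_\zeta-X'_{\zeta+y}\|_2\le\|y\|^p\,\mathcal A(1+\|\Imag\zeta\|).
\end{equation}
Fix $\beta$ and $\vartheta$ with $2<1/\beta<\vartheta<\nu$, and an integer
$p\ge1/(\beta\vartheta-1)$. Let $\gamma$ be given by Lemma~\ref{lem:peano}, and put
$\delta=r^{-\vartheta}$. Let $U_{\alpha,j}$ be the $j$th Taylor coefficient at $0$ of
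$z\mapsto\partial^\alpha X'_{r\gamma(z)}$.

\smallskip\noindent\textbf{From Taylor coefficients to the square.} Let
$x\in[0,r]^2$. Choose $z_1$ on the unit circle with $r\gamma(z_1)=x$; the digit
construction allows a measurable choice. Put $z_0=(1-\delta)z_1$ and
$y=x-r\gamma(z_0)$. Then $\|y\|\lesssim r^{1-\beta\vartheta}$, so $\|y\|\le1$ for large
$r$. Let $F(z)=X^y_{r\gamma(z)}$. Since $\Imag r\gamma(z_0)=-\Imag y$,
\eqref{eq:taylor} gives $\|F(z_0)-X'_x\|_2\lesssim1/r$.

Because $\gamma(z_1)$ is real, $\|\Imag\gamma(z)\|\lesssim|z-z_1|^\beta$. On the unit
circle, therefore,
\[
\log\|F(z)\|_2\le\psi(z):=C_1\big(1+r^\nu|z-z_1|^{\beta\nu}\big).
\]
We use Carleman's device of a damping factor \cite{Carleman}. Let $\Omega$ be a
zero-free holomorphic function on the disc such that $-\log|\Omega|$ is the Poisson
integral of $\psi$. Since $\log\|F\|_2$ is subharmonic, $\|\Omega F\|_2\le1$ in the disc.
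Hence every Taylor coefficient of $\Omega F$ has norm at most $1$. The Poisson kernel at
$z_0$ is $\lesssim\delta/|z-z_1|^2$, and $\beta\nu>1$. It follows that
\[
-\log|\Omega(z_0)|\le C_2(1+r^\nu\delta).
\]
Let $N=\lceil(C_2+1)r^\nu\rceil$. Let $\widehat F$ be the sum of the first $N$ terms of
the Taylor series of $\Omega F$, evaluated at $z_0$ and divided by $\Omega(z_0)$. Then
\[
\|\widehat F-F(z_0)\|_2\le\frac{e^{-N\delta}}{\delta\,|\Omega(z_0)|}
\lesssim r^\vartheta\exp(-r^{\nu-\vartheta})\lesssim1/r .
\]
The variable $\widehat F$ is a linear combination of the $U_{\alpha,j}$ with
$|\alpha|<p$ and $j<N$. Its coefficients do not depend on $\Phi$. For fixed $r$ they are
bounded uniformly in $x$.

\smallskip\noindent\textbf{From real sites to Taylor coefficients.} It remains to
approximate these $U_{\alpha,j}$ arbitrarily well from $2Np^2\lesssim r^\nu$ real sites.
Keep $r$ fixed and put $\gamma^*(z)=\overline{\gamma(\bar z)}$. The function
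\[
H_\alpha(z,z')=\partial^\alpha X'_{r\gamma(z)+r\gamma^*(z')}
\]
is holomorphic on the unit bidisc and bounded in $L^2(\PP)$, uniformly over $\Fb$. Since
$\gamma(0)=0$, its coefficient of $z^jz'^0$ is $U_{\alpha,j}$. Let
$\omega=e^{i\pi/N}$. For $j<N$ and $\rho\to0$,
\[
\frac1{2N\rho^j}\sum_{l=0}^{2N-1}\omega^{-jl}H_\alpha(\rho\omega^l,\rho\omega^{-l})
=U_{\alpha,j}+O(\rho)\qquad\text{in }L^2(\PP).
\]
Indeed, the sum retains only the monomials $z^kz'^{k'}$ with $k-k'\equiv j$ modulo $2N$.
All of these except $z^j$ have degree greater than $j$.

Each term $H_\alpha(\rho\omega^l,\rho\omega^{-l})$ is a derivative of $X'$, of order less
than $p$, at the \emph{real} point $2r\,\mathrm{Re}\,\gamma(\rho\omega^l)$. It is the
$L^2$ limit, uniformly over $\Fb$, of finite differences on a $p\times p$ grid at that
point as the mesh tends to zero. Take the union of these $2N$ grids as the design,
choosing first $\rho$ and then the mesh small enough. Substitute the resulting
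approximations of the $U_{\alpha,j}$ into $\widehat F$, and let $\widehat X_x$ be the real
part. This proves \eqref{eq:goal}. \qed

\section{Additional Comments}

\subsection{The Finite Range Assumption}\label{app:range}

We justify Remark~\ref{rem:range} by an instance of the classical equivalence of Gaussian
measures \cite{IR,Stein99}. Let $g=\chi*\chi$, where $\chi\ge0$ is a nonzero smooth radial
function supported in $\{\|h\|\le1/4\}$. Its spectral density $\Psi$ decreases rapidly,
and $\Psi(0)>0$. Put
\[
c_0(h)=\sum_{j\ge0}8^{-j}g(2^jh),\qquad c_1=c_0+g .
\]
Both covariances are isotropic, of class $C^2$, and zero for $\|h\|\ge1/2$. By Poisson
summation, their $2\pi$-periodized spectral densities are positive constants. The density
of $c_0$ is $\Phi^{(0)}(u)=\sum_j32^{-j}\Psi(2^{-j}u)$. It dominates $\Psi$ and a positive
multiple of $(1+\|u\|)^{-5}$. All the assumptions of \cite[Theorem~1]{SCC} thus hold.

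Take a Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]^2$. For any
design in $S$, the sums $P$ of Lemma~\ref{lem:chr} satisfy $P(u)=\int P(u+v)K(v)\,dv$. By
Cauchy--Schwarz, $|P(u)|^2\le C(1+\|u\|)^5\int|P|^2\Phi^{(0)}$. As in
Appendix~\ref{app:lower}, the divergence \eqref{eq:KL} with $\eta=1$ is then at most
$C\int(1+\|u\|)^5\Psi<\infty$, whatever the design.

For $d=1$, the Kriging weights are $c_i(s-s_1)/c_i(0)$. They differ on an open subset of
$S$, since the radial functions $g$ and $c_0$ are not proportional. Argue as at the end of
Appendix~\ref{app:lower}. For every $n$ and every procedure, under one of the two fields,
the excess risk exceeds a fixed constant with a fixed positive probability.

\subsection{Alternative Frameworks}

Predicting the training realization itself, from sites that become dense, is a different
problem. There, a wrong covariance can be asymptotically harmless \cite{Stein88,PY,KB}. In
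the framework of \cite{SCC}, the rule is applied to a new realization observed at $d$ fixed
sites, so the covariance matters at fixed lags.

The stable extrapolation of a deterministic analytic function is studied in \cite{DT,BDM},
where the growth of the function is known in advance. Here stationarity and Gaussianity
allow the smoothness of the field far from $S$ to be read from differences inside $S$. This
is what makes the procedure of Section~\ref{subsec:proc} adaptive.

\subsection{Future Lines of Research}

Two questions remain open. For $0<a\le1/2$, Theorem~\ref{thm:design} determines the rate of
the best design only up to a factor $n^{o(1)}$. For $\tau>0$, the choice of $\ell$ in
Corollary~\ref{cor} is consistent over every quasi-analytic class, but the choice that we
prove to be rate-optimal depends on $b$ and $\tau$.

\end{document}
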